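\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\dd}{\mathrm d}

\begin{document}

\begin{flushleft}
{\Large\textbf{The Singular Rays of Expected Persistence Diagrams}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Wavelet estimators of the expected persistence diagram are meant to adapt to local irregularities of its density. We ask whether there are any such irregularities when the data have a smooth distribution, and where they lie. For the Vietoris--Rips filtration of $n$ independent points in $\R^d$, we show that the density is smooth outside finitely many rays through the origin. These rays do not depend on the sampling density, and for a generic Gaussian mixture they are exactly the singular set. For $d\geq3$, the slopes that occur as $n$ varies are exactly the real algebraic numbers greater than one. Consequently, a Poisson process with real-analytic intensity can have an expected diagram that is not $C^\infty$ on any open set. We also show that every smooth sampling density produces singularities, and that these limit the sparsity attainable with wavelets of arbitrarily high regularity.

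\paragraph{Keywords:} Expected persistence diagram; singular support; linkages; oscillatory integrals; wavelets.

\section{Introduction}
Persistent homology summarizes a point cloud by the scales at which its holes appear and disappear. For a random cloud, the mean of this summary is a measure on the birth--death plane, the \emph{expected persistence diagram} (EPD). Chazal and Divol (2019) proved that it has a Lebesgue density, which makes it a target for nonparametric estimation. H\"aberle, Bravi and Monod (2023) estimate this density with Haar wavelets. They motivate wavelets by their local adaptivity, obtain sparse representations by thresholding, and suggest that smoother wavelets would compress further because smooth sampling gives a smooth density.

In this paper, we ask what there is for a wavelet to adapt to: \emph{where is the density of the EPD singular when the sampling density is smooth?} We consider loops in the Vietoris--Rips filtration of $n$ independent points. We show that the singularities lie on finitely many rays, on each of which the ratio of death to birth is a fixed algebraic number (Theorem~\ref{thm:rays}). Every smooth sampling density produces singularities on at least $\lfloor\log_4n\rfloor$ of these rays (Theorem~\ref{thm:every}). Our main result is that, in dimension at least three, \emph{every} algebraic ratio greater than one is singular for large $n$ and generic sampling densities (Theorem~\ref{thm:universal}). To prove it, we build a linkage that solves a prescribed polynomial equation, and then a point cloud whose persistent Betti number depends jointly on all edges of the linkage.

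The closest earlier statement is Theorem~3.5 of Chazal and Divol (2019), which asserts that the density of the EPD is $C^k$ when that of the data is, for $0\leq k\leq\infty$. Our results contradict this assertion for $k=\infty$ and provide a replacement. Later statistical work takes H\"older or Sobolev regularity as a hypothesis (Wu, Kim and Rinaldo, 2023; Han, Kim and Kim, 2026). G\'omez and M\'emoli (2024) showed that the largest ratio for four Euclidean points is $\sqrt2$, which is the first example of our rays. They also computed the four-point density on the geodesic circle, which is already nonsmooth at the boundary of its support. In a different, deterministic setting, Horobe\c{t} and Weinstein (2019) proved that varieties over $\Q$ have algebraic barcodes. We know of no earlier description of the singular set of an EPD for general $n$.

Several ideas come from the geometry of linkages. Maehara (1991) showed that the distances in rigid planar unit-distance graphs are the positive algebraic numbers; see Kapovich and Millson (2002) for universality in the tradition of Kempe. The link between critical configurations and equilibrium stresses appears for hard spheres in Baryshnikov, Bubenik and Kahle (2014). We also use the classical Peaucellier inversor, stress matrices (Connelly, 1982), and $2$-sums of rigidity circuits (see Berg and Jord\'an, 2003). We need a linkage that is noncrossing, nondegenerate to second order, and visible to homology, so we construct it directly.

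Section~\ref{sec:prelim} collects the background. Section~\ref{sec:main} states and proves the three theorems. Section~\ref{sec:app} applies them to Poisson samples and to wavelet compression, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Persistent Homology}
Fix $d\geq2$ and a coefficient field. For $x=(x_1,\dots,x_n)\in(\R^d)^n$ and a pair $e=\{i,j\}$, put $\ell_e(x)=|x_i-x_j|$. The simplices of $\VR(x,t)$ are the sets of indices all of whose pairs satisfy $\ell_e(x)\leq t$. We write $D(x)$ for the persistence diagram in degree one, viewed as a counting measure on
\[
\Omega=\{(b,t):0<b<t\}.
\]
It vanishes for $n\leq3$. The rank of $H_1(\VR(x,b))\to H_1(\VR(x,t))$ is the persistent Betti number
\[
\beta(x;b,t)=D(x)\big((0,b]\times(t,\infty)\big).
\]

A \emph{cell} is a set of configurations on which each polynomial $\ell_e^2-\ell_{e'}^2$, $e\neq e'$, has a prescribed nonzero sign. Cells are open cones and cover almost all configurations. We use three standard facts.
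\begin{itemize}
\item[(P1)] On each cell, $D(x)$ is the sum of the Dirac masses at $(\ell_e(x),\ell_{e'}(x))$ over a fixed list of at most $\binom n2$ pairs $(e,e')$.
\item[(P2)] If $x$ splits into two parts at distance greater than $t_0$, then on $\{t\leq t_0\}$ its diagram is the sum of their diagrams.
\item[(P3)] Moving each point by at most $\varepsilon$ moves the diagram by at most $2\varepsilon$ in the bottleneck distance (Chazal, de Silva and Oudot, 2014).
\end{itemize}

\begin{definition}
A probability density $\rho$ on $\R^d$ is \emph{admissible} if it is smooth and its derivatives of all orders, including order zero, are bounded. We write $f_{n,\rho}$ both for $\mathbb E[D(X_1,\dots,X_n)]$, with $X_i$ independent of density $\rho$, and for its Lebesgue density. A point of $\Omega$ is \emph{singular} for a measure if the measure has no $C^\infty$ density in any neighborhood of that point. For $\lambda>1$, let $R_\lambda=\{(b,\lambda b):b>0\}$.
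\end{definition}

Any distribution convolved with the density $\gamma_\sigma$ of $N(0,\sigma^2I)$ is admissible.

\subsection{Oscillatory Integrals and Wavelets}
We detect singularities by means of a classical expansion.

\begin{lemma}[Asymptotic expansion]\label{lem:exp}
Let $\phi$ be real-analytic and nowhere locally constant on an open set $V\subset\R^q$. Let $Z\subset V$ be defined by finitely many polynomial inequalities, and let $K\subset V$ be compact. For smooth $a$ supported in $K$,
\[
\int_Ze^{i\tau\phi}a\,\dd y\ \sim\sum_{\iota=(c,\alpha,j)}C_\iota(a)\,e^{i\tau c}\tau^{-\alpha}(\log\tau)^j\qquad(\tau\to+\infty).
\]
Here $c\in\R$ and $j\in\mathbb N_0$ range over finite sets, $\alpha$ ranges over a sequence tending to infinity, and the $C_\iota$ are continuous linear functionals of $a$.
\end{lemma}

This is usually stated for $Z=V$ (Jeanquartier, 1970; Arnold, Gusein-Zade and Varchenko, 1988, Chapters~6--7). The same proof applies if, as in Atiyah (1970), the polynomials defining $Z$ are resolved together with $\phi-c$. A partition of unity then gives a finite sum of terms $e^{i\tau c}\int_{[0,\infty)^q}e^{\pm i\tau z^\nu}\tilde a(z)\,\dd z$, where $z^\nu$ is a monomial and $\tilde a\in C_c^\infty(\R^q)$ depends linearly and continuously on $a$. These are the elementary integrals that are expanded by the Mellin transform. We write $O(\tau^{-\infty})$ for decay faster than every power.

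A \emph{wavelet basis of class $C^s$} will mean an orthonormal basis of $L^2(\R^2)$ with elements $2^j\psi(2^j\cdot+\,l)$, where $j\geq0$, $l\in\R^2$, and $\psi$ belongs to a finite set of compactly supported $C^s$ functions. Daubechies, Symmlet and Coiflet bases of high enough order qualify, also in rotated coordinates. We denote by $e_M(f)$ the least $L^2$ error in approximating $f$ by a linear combination of $M$ basis elements.

\section{Singularities of the Expected Persistence Diagram}\label{sec:main}
We first separate the geometry of the filtration from the sampling density. We then locate the singular set for fixed $n$, and finally determine which slopes occur.

\subsection{Framework}
For $x\in(\R^d)^m$, define the signed measure
\[
\Delta(x)=\sum_{A\subset\{1,\dots,m\}}(-1)^{m-|A|}D(x_A).
\]
It is invariant under translations and permutations of $x$. By (P2), it vanishes on $\{t\leq t_0\}$ when $\operatorname{diam}x>(m-1)t_0$. Hence, for every smooth $w$ on $(\R^d)^{m-1}$,
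\[
\mathsf S_mw=\int\Delta(0,y_2,\dots,y_m)\,w(y)\,\dd y
\]
is a locally finite signed measure on $\Omega$. Let $\mathcal E_n$ be the space of sums $\sum_{m=4}^n\mathsf S_mw_m$ with real smooth $w_m$. This space is invariant under dilations of $\Omega$. Since $D(x)=\sum_A\Delta(x_A)$, it contains $\int D(x)w(x)\,\dd x$ for every real $w\in C_c^\infty((\R^d)^n)$. For admissible $\rho$, it also contains
\begin{equation}\label{eq:cluster}
f_{n,\rho}=\sum_{m=4}^n\binom nm\mathsf S_mw_m^\rho,\qquad w_m^\rho(y)=\int\rho(u)\prod_{i=2}^m\rho(u+y_i)\,\dd u .
\end{equation}

Let $\mu\in\mathcal E_n$ and $\eta\in C_c^\infty(\Omega)$. By (P1), $\eta\mu$ is a finite sum of push-forwards
\begin{equation}\label{eq:local}
(\ell_e,\ell_{e'})_*\big(\mathbf 1_Z\,a\,\dd y\big),\qquad a=\pm\eta(\ell_e,\ell_{e'})\,\chi\,w_m\in C_c^\infty .
\end{equation}
Here $Z$ is a cell, and the cutoff $\chi$ equals one on a ball whose radius depends only on $m$ and $\operatorname{supp}\eta$.

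\begin{definition}
$\Lambda_n$ is the set of $\lambda>1$ such that some $\mu\in\mathcal E_n$ has a singular point on $R_\lambda$.
\end{definition}

Clearly $\Lambda_n\subset\Lambda_{n+1}$. By dilation, if $\lambda\in\Lambda_n$, then each point of $R_\lambda$ is singular for some $\mathsf S_mw$ with $m\leq n$.

\begin{lemma}\label{lem:finite}
The set $\Lambda_n$ is finite and consists of algebraic numbers. Moreover, in the coordinates $(b,r)=(b,t/b)$, we have $\eta\mu=\mu_b(\dd r)\,\dd b$, where $b\mapsto\mu_b$ is compactly supported and smooth in the total variation norm.
\end{lemma}

\begin{proof}
It suffices to treat one term \eqref{eq:local}. Write $y=b\theta$ with $\theta\in\Sigma=\{\ell_e^2=1\}$, a smooth variety over $\Q$. Then $\dd y=b^{d(m-1)-1}\dd b\,\dd\theta$ for a smooth positive density $\dd\theta$. Since $Z$ is a cone, $\mu_b$ is the image of
\begin{equation}\label{eq:slice}
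\mathbf 1_Z(\theta)\,a(b\theta)\,b^{d(m-1)-1}\,\dd\theta
\end{equation}
under $r=\ell_{e'}(\theta)$. This proves the second assertion.

Let $\Pi$ be the product of the polynomials defining the cells. By Hironaka (1964), there is a proper morphism $\pi:\widetilde\Sigma\to\Sigma$ of smooth varieties over $\Q$ that is an isomorphism over $\{\Pi\neq0\}$, such that $\{\Pi\circ\pi=0\}$ is a union of smooth hypersurfaces with normal crossings. Restrict $r\circ\pi$ to the real points of $\widetilde\Sigma$ and of each intersection of these hypersurfaces, and collect the critical values in $(1,\infty)$. The resulting set is semialgebraic over $\Q$ by the Tarski--Seidenberg theorem, and null by Sard's theorem. It is therefore a finite set of algebraic numbers. It does not depend on $a$.

Near a point where $r\circ\pi$ takes any other value greater than one, there are coordinates $(r,z_1,\dots,z_j,z')$ in which the hypersurfaces are $\{z_i=0\}$. Both $\mathbf 1_Z\circ\pi$ and the sign of the Jacobian of $\pi$ depend only on the signs of the $z_i$. The pullback of \eqref{eq:slice} is thus a smooth function of $(b,r,z,z')$ times a function of these signs. It has compact support because $\pi$ is proper. Integrating out $(z,z')$ with a partition of unity gives a smooth function of $(b,r)$.
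\end{proof}

Put $I(\mu,\eta;\tau)=\int e^{i\tau t/b}\eta\,\dd\mu$. By \eqref{eq:local} and Lemma~\ref{lem:exp}, this has an asymptotic expansion. Its coefficients $C_\iota(\mu,\eta)$ are linear in $\mu$, and
\begin{equation}\label{eq:um}
u_m(w)=C_\iota(\mathsf S_mw,\eta)
\end{equation}
is a compactly supported distribution for each $\eta$ and $\iota$.

\begin{lemma}\label{lem:test}
A measure $\mu\in\mathcal E_n$ is smooth on an open set $U$ if and only if $I(\mu,\eta;\tau)=O(\tau^{-\infty})$ for all $\eta\in C_c^\infty(U)$. Equivalently, $C_\iota(\mu,\eta)=0$ for all such $\eta$ and all $\iota$.
\end{lemma}

\begin{proof}
Smoothness gives decay by integration by parts. Conversely, the Fourier transform of $\eta\mu$ in the coordinates $(b,r)$ is $I(\mu,e^{i\xi b}\eta;\tau)$. By the Banach--Steinhaus theorem, and conjugation for $\tau<0$, for each $A$ there is a $j$ such that its modulus is at most $C(1+|\tau|)^{-A}(1+|\xi|)^j$. By Lemma~\ref{lem:finite}, the modulus is also at most $C(1+|\xi|)^{-j-A}$. The geometric mean of these bounds gives rapid decay in $(\xi,\tau)$, so $\eta\mu$ is smooth.
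\end{proof}

\subsection{The Singular Set for a Fixed Sample Size}

\begin{theorem}[Singular rays]\label{thm:rays}
Let $d\geq2$ and $n\geq4$.
\begin{itemize}
\item[(i)] For every admissible $\rho$, the density $f_{n,\rho}$ is $C^\infty$ outside the finitely many rays $R_\lambda$, $\lambda\in\Lambda_n$, all of which have algebraic slope.
\item[(ii)] Fix $\sigma>0$ and a finite or infinite sequence of at least $n$ positive weights $p_i$ with sum one. Let $\rho=\sum_ip_i\gamma_\sigma(\cdot-z_i)$, where the centers $z_i$ are drawn independently from absolutely continuous laws. For almost every draw, the singular set of $f_{n,\rho}$ is exactly $\bigcup_{\lambda\in\Lambda_n}R_\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:cluster} and Lemma~\ref{lem:finite}. For (ii), fix an open disc $U\subset\Omega$ that meets one of the rays. Singular sets are closed and $\Omega$ has a countable base of discs, so it suffices to show that $U$ almost surely contains a singular point. By Lemma~\ref{lem:test}, we can choose $\eta\in C_c^\infty(U)$ and $\iota$ such that the distributions $u_4,\dots,u_n$ in \eqref{eq:um} are not all zero. Let $u_m$ be the last nonzero one.

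For $z\in(\R^d)^j$, take independent $Y_i\sim N(z_i,\sigma^2I)$, and let $w_z$ be the density of $(Y_i-Y_1)_{i\geq2}$. The function $\Phi_j(z)=u_j(w_z)$ is symmetric, because $\mathsf S_jw_z=\mathbb E\Delta(Y_1,\dots,Y_j)$. It is the convolution of $u_j$ with a nondegenerate Gaussian, evaluated at $(z_i-z_1)_{i\geq2}$. It is therefore entire and bounded on sets with bounded imaginary part, and it tends to zero for real $z$ as $\operatorname{diam}z\to\infty$. Also $\Phi_m\not\equiv0$, since the Fourier transform of a Gaussian has no zeros. By \eqref{eq:cluster},
\[
C_\iota(f_{n,\rho},\eta)=\sum_{j=4}^m\binom nj\sum_{i_1,\dots,i_j}p_{i_1}\cdots p_{i_j}\,\Phi_j(z_{i_1},\dots,z_{i_j}).
\]

Fix the centers with index greater than $m$. The right side is analytic in $(z_1,\dots,z_m)$. Suppose it vanishes identically, and take its difference between two values $z_i$ and $z_i'$ in each of these $m$ variables successively. Only the terms that involve all $m$ variables survive, and their sum is $\binom nm m!\,p_1\cdots p_m\Phi_m$. So the $m$-fold difference of $\Phi_m$ vanishes. Sending the $z_i'$ to infinity and away from each other gives $\Phi_m(z_1,\dots,z_m)=0$, a contradiction. A nonzero analytic function vanishes only on a null set, and Lemma~\ref{lem:test} completes the proof.
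\end{proof}

Some of the rays are singular for every sampling density. Let $\lambda_m^*$ be the supremum of $t/b$ over the points of all diagrams of at most $m$ points in $\R^d$, and set $\lambda_3^*=1$. Then $\lambda_4^*=\sqrt2$ (G\'omez and M\'emoli, 2024).

\begin{theorem}[Unavoidable singularities]\label{thm:every}
Let $d\geq2$, let $4\leq m\leq n$, and let $\rho$ be any admissible density. Then $f_{n,\rho}$ has singular points on $R_{\lambda_m^*}$. If $\rho$ is a probability measure convolved with $\gamma_\sigma$, the whole ray is singular. At least $\lfloor\log_4n\rfloor$ of these rays are distinct.
\end{theorem}

\begin{proof}
Every component of $\VR(x,b)$ spans a simplex at scale $(m-1)b$, so $\lambda_m^*<m$. The loop of a regular $m$-gon inscribed in the unit circle is born at $2\sin(\pi/m)$. It cannot die before $\sqrt3$, since no inscribed triangle with shorter sides contains the center. Hence $\lambda_{4m}^*\geq2\sqrt3\,m/\pi>\lambda_m^*$, which gives the count.

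Put $\lambda=\lambda_m^*$. Decreasing $m$, we may assume $\lambda>\lambda_{m-1}^*$. Let $U$ be a disc about $(1,\lambda)$ that lies in $\{t/b>\lambda_{m-1}^*\}$ and meets no other ray with slope in $\Lambda_n$. On $U$, the measure $\Delta(x)$ vanishes for fewer than $m$ points and equals $D(x)$ for $m$ points. In particular, the $m$-point configurations whose diagrams meet $U$ have bounded diameter. By scaling, compactness and (P3), one of them has $(1,\lambda)$ in its diagram.

By (P3) again, $\mathsf S_m1$ gives mass at least $c\,\varepsilon^{d(m-1)}$ to the $\varepsilon$-neighborhood of $(1,\lambda)$. It also vanishes above $R_\lambda$. A smooth density that vanishes above $R_\lambda$ vanishes to infinite order on it, so $(1,\lambda)$ is singular for $\mathsf S_m1$. We can thus choose $\eta\in C_c^\infty(U)$ and $\iota$ with $u_m(1)\neq0$, while $u_j=0$ for $j<m$.

For the rescaled density $\rho_\delta=\delta^d\rho(\delta\,\cdot)$, formula \eqref{eq:cluster} gives
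\begin{equation}\label{eq:scale}
C_\iota(f_{n,\rho_\delta},\eta)=\sum_{j=m}^n\binom nj\delta^{d(j-1)}u_j\big(w_j^\rho(\delta\,\cdot)\big).
\end{equation}
As $\delta\to0$, the function $w_j^\rho(\delta\,\cdot)$ tends to the constant $\int\rho^j>0$, locally uniformly with all derivatives. So the term $j=m$ dominates, and \eqref{eq:scale} is nonzero for small $\delta>0$. Whenever it is nonzero, $f_{n,\rho}$ has a singular point in $\delta U$, necessarily on $R_\lambda$.

For a Gaussian convolution, each $w_j^\rho$ is entire. Then \eqref{eq:scale} is analytic in $\delta$, hence nonzero for a dense set of $\delta>0$. Since $U$ can be arbitrarily small, the whole ray is singular.
\end{proof}

\begin{remark}[Relation to earlier results]
For compactly supported smooth $\rho$, Theorem~\ref{thm:every} is a counterexample to the $C^\infty$ case of Theorem~3.5 in Chazal and Divol (2019). Their theorem on the existence of a density is unaffected. So is the minimax theorem of H\"aberle, Bravi and Monod (2023), whose hypothesis is only an upper bound on the density.
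\end{remark}

\subsection{Every Algebraic Slope Occurs}

\begin{theorem}[Universality]\label{thm:universal}
For $d\geq3$ and any coefficient field,
\[
\bigcup_{n\geq4}\Lambda_n=\{\lambda>1:\lambda\text{ is algebraic over }\Q\}.
\]
\end{theorem}

The proof requires a supply of nondegenerate linkages. A \emph{linkage} is a finite graph with edge set $E$, together with a placement $x$ of its vertices in $\R^d$ in which no edge has length zero. A \emph{stress} is a vector $\omega\in\R^E$ with $\sum_e\omega_e\,\dd\ell_e(x)=0$. On the space $T=\bigcap_e\ker\dd\ell_e(x)$, the Hessian of $\sum_e\omega_e\ell_e$ is
\[
Q(v)=\sum_{\{i,j\}\in E}\frac{\omega_{ij}}{\ell_{ij}(x)}\,|v_i-v_j|^2 .
\]
We write $\ker Q\subset T$ for the kernel of the associated bilinear form. It contains the infinitesimal isometries $v_i=Ax_i+c$, with $A$ skew-symmetric, because then $Q(v,v')=\sum_e\omega_e\,\dd\ell_e(x)(A^{\top}v')=0$.

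\begin{definition}
A linkage is \emph{taut} if the following two conditions hold.
\begin{itemize}
\item[(a)] Its stresses are the multiples of a single $\omega$, which has no zero entry.
\item[(b)] $\ker Q$ is the tangent space at $x$ of a manifold $\mathcal C$ of placements, all of which have the same edge lengths as $x$ and admit $\omega$ as a stress.
\end{itemize}
\end{definition}

If $\ker Q$ consists only of infinitesimal isometries, then (b) holds with $\mathcal C$ the set of isometric copies of $x$.

\begin{lemma}\label{lem:taut}
The following linkages are taut.
\begin{itemize}
\item[(i)] A path of at least two edges running monotonically along a line, together with an edge joining its ends.
\item[(ii)] A wheel with four spokes, placed in a plane, such that the three edges at each rim vertex are pairwise nonparallel.
\item[(iii)] The $2$-sum of two taut linkages, obtained by identifying an edge $uv$ of one with an equally long edge of the other and deleting that edge.
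\end{itemize}
In particular, subdividing an edge of a taut linkage gives a taut linkage.
\end{lemma}

\begin{proof}
(i) Up to a factor, the only stress is $1$ on the path and $-1$ on the closing edge. Let $l_i$ be the lengths along the path. For $v\in T$, the increments $a_i=v_i-v_{i-1}$ are normal to the line, and $Q(v)=\sum|a_i|^2/l_i-|\sum a_i|^2/\sum l_i$. By the Cauchy--Schwarz inequality, $Q\geq0$, with equality only if $a_i/l_i$ is constant. In that case $v$ is an infinitesimal isometry.

(ii) The eight differentials $\dd\ell_e$ have rank at most $2\cdot5-3=7$, so a nonzero stress exists. A stress that vanishes on one edge at a rim vertex vanishes on the other two, and then on all edges by going around the rim. This proves (a), and shows that the rank is seven. The in-plane part of any $v\in T$ is therefore an infinitesimal isometry.

Each normal coordinate of $v$ is free, and $Q$ acts on it by a symmetric $5\times5$ matrix. The off-diagonal entries are nonzero exactly on the edges, and the kernel contains the three-dimensional space of affine functions. If the rank were one, the entries would be $\pm a_ia_j$ with all $a_i\neq0$, although opposite rim vertices are not adjacent. So the rank is two. Thus normal velocities in $\ker Q$ are affine, and these are infinitesimal isometries.

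(iii) Use the indices $1,2$ for the two parts, and normalize their stresses so that $\omega^1_{uv}+\omega^2_{uv}=0$. Their sum is a stress of the $2$-sum with no zero entry. Conversely, take any stress and sum $\omega_e\,\dd\ell_e$ over one part. This covector involves only $u$ and $v$ and annihilates infinitesimal isometries, so it is a multiple of $\dd\ell_{uv}$. The stress therefore extends to a multiple of $\omega^i$ on each part, and equilibrium at $u$ makes the two multiples equal. This proves (a).

Since $\omega^1_{uv}\neq0$, every element of $T$ is annihilated by $\dd\ell_{uv}$. Hence $T$ consists of the pairs in $T_1\times T_2$ that agree at $u$ and $v$, and $Q=Q_1+Q_2$. Every velocity of $u,v$ that preserves their distance comes from an infinitesimal isometry. So each element of $T_1$ extends to $T$ by an element of $\ker Q_2$, and vice versa. It follows that $\ker Q=T\cap(\ker Q_1\times\ker Q_2)$. For the same reason, $\mathcal C_1$ and $\mathcal C_2$ map submersively, near $x$, to the manifold of positions of $u,v$ at the given distance. Their fiber product is the required manifold $\mathcal C$.

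Finally, a subdivision is a $2$-sum with a linkage of type (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
One inclusion is Lemma~\ref{lem:finite}. For the other, fix an algebraic $\lambda>1$. Steps~1 and~2 construct a taut linkage with edge lengths $1$ and $\lambda$. Step~3 extends it to a point cloud, and Step~4 extracts the singularity.

\medskip\noindent\textbf{Step 1 (A linkage that solves the minimal polynomial).}
Let $\mathsf p$ be the minimal polynomial of $\lambda$, and let $k=\deg\mathsf p+1$. Expand in partial fractions,
\[
\frac{\mathsf p(t)}{\prod_{j=3}^{k+2}(t+j)}=\sum_{j=3}^{k+2}\frac{c_j}{t+j},\qquad c_j\in\Q\setminus\{0\},
\]
and put
\[
X(t)=1+\sum_{c_j>0}\frac{c_j}{t+j},\qquad Y(t)=1+\sum_{c_j<0}\frac{|c_j|}{t+j}.
\]
Since $\lambda$ is a simple root of $\mathsf p$,
\begin{equation}\label{eq:XY}
X(\lambda)=Y(\lambda),\qquad X'(\lambda)\neq Y'(\lambda).
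\end{equation}

We work in a fixed plane. Choose a rational $a$ with $X(\lambda)/2<a<X(\lambda)$. On a circle of radius $a$, place $V_1,\dots,V_4$ in cyclic order, with all four arcs less than a semicircle, so that $|V_1V_2|=|V_3V_4|=a$ and $|V_2V_3|=X(\lambda)$. With the center as hub, these points form a taut wheel. Take its $2$-sum along $V_4V_1$ with its mirror image in the line $V_4V_1$. Subdivide $V_2V_3$ into segments whose lengths are the terms of $X(\lambda)$. Subdivide its mirror image into segments whose lengths are the terms of $Y(\lambda)$.

Fix a rational $\varepsilon>0$ with $\varepsilon(\lambda+j)^2<|c_j|$ for all $j$. We replace the segment $OB$ of length $|c_j|/(\lambda+j)$ by a Peaucellier inversor. Take $A$ on $OB$ with $|OA|=\varepsilon(\lambda+j)$, and take points $P,P'$ such that $APBP'$ is a rhombus. By Pythagoras' theorem,
\begin{equation}\label{eq:inv}
|OP|^2-|AP|^2=|OA|\,|OB|=\varepsilon|c_j|.
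\end{equation}
Rational points are dense on this hyperbola. We can therefore make $|OP|$ and $|AP|$ rational, with $P$ arbitrarily close to the line $OB$ but not on it. The wheel with hub $O$ and rim $A,P,B,P'$ satisfies Lemma~\ref{lem:taut}(ii), and we take the $2$-sum with it along $OB$.

Doing this for all $j$ gives a taut linkage, whose edges and vertices we call \emph{bars} and \emph{joints}. If the inversors are thin enough, bars meet only at common joints. All bars have rational length, except possibly the $k$ bars $OA$.

\medskip\noindent\textbf{Step 2 (Subdivision).}
Dilate by a large integer $L$ such that $N=L\varepsilon$ and the lengths of all bars other than the bars $OA$ are even integers. Cut these other bars into \emph{unit edges} of length $1$. A bar $OA$ now has length $N(\lambda+j)$. Cut it into $N$ unit edges, then $N$ repetitions of a \emph{long edge} of length $\lambda$ followed by a unit edge, and finally $N(j-2)\geq N$ unit edges.

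The resulting linkage $\Gamma$ is taut. Write $E=E_1\sqcup E_\lambda$ for its unit and long edges. Every bar has an even number of edges, so we can color the vertices red and blue with all joints red and every edge bichromatic. Call a component of the union of the unit edges an \emph{island}. One island contains all joints, and each of the others is a single edge on a bar $OA$. For large $L$, the following hold.
\begin{itemize}
\item[(G1)] A red and a blue vertex are at distance greater than $1$, unless they form a unit edge.
\item[(G2)] Every vertex is at distance at least $1/2$ from the midpoint of every edge.
\item[(G3)] Points of distinct islands are at distance greater than $\lambda$, unless they are the ends of a long edge.
\end{itemize}
These are clear for points on a common bar. Other pairs of points within distance $\lambda$ must lie on two bars with a common joint, at a distance from it that is bounded independently of $L$. They then belong to the same island. In that zone, vertices lie at integer distances from the joint, with parity given by their color, and midpoints lie at half-integer distances. Since the bars have different directions, the strict triangle inequality gives (G1) and (G2).

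Now repeat the construction with $t$ near $\lambda$ in place of $\lambda$, keeping all rational parameters fixed and giving both $V_2V_3$ and its mirror image length $X(t)$. By \eqref{eq:inv}, each inversor spans $|c_j|/(t+j)$. On the mirror side, put the discrepancy $X(t)-Y(t)$ into one unit edge $e_0$ of the bar that represents the constant term of $Y$. This gives a smooth family of placements of $\Gamma$ in which long edges have length $t$, the edge $e_0$ has length $1+L(X(t)-Y(t))$, and all other edges have length $1$. Applying the stress $\omega$ to the derivative at $t=\lambda$ and using \eqref{eq:XY},
\[
\sum_{e\in E_\lambda}\omega_e=-L\,\omega_{e_0}\big(X'(\lambda)-Y'(\lambda)\big)\neq0 .
\]
We normalize $\omega$ so that
\begin{equation}\label{eq:norm}
\sum_{e\in E_\lambda}\omega_e=1 .
\end{equation}

\medskip\noindent\textbf{Step 3 (A point cloud that detects every edge).}
Place $\Gamma$ in the horizontal plane of $\R^3\subset\R^d$. Choose $h$, $s$ and $\delta\in(0,1)$, in this order, such that
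\[
\frac{\max(\sqrt3,\lambda)}2<h<\frac{\sqrt3\,\lambda}2,\qquad
\max\Big(\sqrt{h^2+\lambda^2/4},\ \frac{1+\lambda}2\Big)<s<s+2\delta<\lambda .
\]
For $e\in E$, let $e^+$ and $e^-$ be the points at heights $h$ and $-h$ on the vertical line through the midpoint of $e$. Let $\mathsf u$ be the map that raises a point by $\delta$, stopping at height $2\lambda$. The \emph{red points} are:
\begin{itemize}
\item the red vertices and the points $e^+$;
\item their images under the iterates of $\mathsf u$;
\item a finite $\delta/4$-dense subset of a horizontal square at height $2\lambda$ whose projection contains $\Gamma$.
\end{itemize}
Define the \emph{blue points} in the same way, starting from the blue vertices and the points $e^-$ and going downward. Let $x\in(\R^d)^n$ list all these points.

Call a point \emph{neutral} if it has height $\pm2\lambda$ or projects to the midpoint of a long edge. Assign every other point to the island onto which it projects. Call a pair \emph{short} if its distance in $x$ is at most $s$. The cloud has four properties.
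\begin{itemize}
\item[(C1)] \emph{Each color class is connected by steps of length at most $\delta$. Every cycle of short pairs of one color bounds in $\VR(x,s+2\delta)$.} Connectedness is clear. The map $\mathsf u$ is $1$-Lipschitz and moves points by at most $\delta$, so a short red pair and its image span a simplex. Iterating moves a red cycle into the square within its homology class. Then contract it by homotheties, in steps of at most $\delta$, rounding to the dense subset. Consecutive positions of a pair again span a simplex. The blue case is symmetric.
\item[(C2)] \emph{The only bichromatic pairs at distance at most $1$ are the unit edges.} Raising a red point or lowering a blue point strictly increases their distance, and the squares are too far away. So it suffices to check the vertices and the points $e^\pm$. Use (G1), (G2) and $h>\sqrt3/2$.
\item[(C3)] \emph{Neutral points of opposite colors are at distance greater than $\lambda$.} Their heights differ by at least $2h$.
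\item[(C4)] \emph{Points assigned to distinct islands are at distance greater than $\lambda$, unless they form a long edge.} By (G3), an exception must consist of two points of equal height that project to the ends of a long edge. These ends have opposite colors, so that height is zero.
\end{itemize}

Let $(y,b,t)$ be close enough to $(x,1,\lambda)$ that all strict inequalities between a distance and one of the two scales persist. Write $K_b=\VR(y,b)$ and $K_t=\VR(y,t)$, and put
\[
\xi_e=\mathbf 1\{\ell_e(y)\leq b\}\quad(e\in E_1),\qquad \xi_e=\mathbf 1\{\ell_e(y)\leq t\}\quad(e\in E_\lambda).
\]
A \emph{region} is a component of the graph formed by all unit edges and the long edges with $\xi_e=1$. Orient bichromatic pairs from red to blue. All edges of $K_b$ are short. By (C2), the bichromatic part of a cycle of $K_b$ has the form $\sum a_ee$, over unit edges with $\xi_e=1$, and $\sum a_e=0$. By (C1), every such vector $(a_e)$ occurs. We claim that
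\begin{equation}\label{eq:claim}
\text{the cycle bounds in }K_t\quad\Longleftrightarrow\quad\sum_{e\in W}a_e=0\ \text{ for every region }W .
\end{equation}

By (C4), the non-neutral vertices of a simplex of $K_t$ belong to a single region. By (C3), every bichromatic edge of $K_t$ has such a vertex. Consider the cochain that equals one on the bichromatic edges belonging to $W$ and zero on all other edges. The boundary of a bichromatic triangle contains two bichromatic edges, with opposite signs and in the same region. So this cochain is a cocycle, which proves the forward implication.

For the converse, let $e=uv$ and $e'=u'v$ be adjacent edges of a region, with $v$ blue, say. At most one of them is long, so $u,e^+,(e')^+,u'$ is a path of short red pairs. All four points are adjacent to $v$ in $K_t$. Thus $e-e'$ is a chain of short monochromatic pairs, up to a boundary. If all sums in \eqref{eq:claim} vanish, the cycle is therefore homologous to the sum of a red and a blue cycle of short pairs. Both bound by (C1). This proves \eqref{eq:claim}.

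It follows that $\beta(y;b,t)$ is one less than the number of regions containing a unit edge with $\xi_e=1$, or zero if there is no such region. That is,
\[
\beta(y;b,t)=\sum_W\Big(1-\prod_{e\in E_1\cap W}(1-\xi_e)\Big)-1+\prod_{e\in E_1}(1-\xi_e).
\]
This is a function of $\xi\in\{0,1\}^E$ alone, so it has a unique multilinear expansion
\begin{equation}\label{eq:multi}
\beta(y;b,t)=\sum_{E'\subset E}F_{E'}\prod_{e\in E'}\xi_e .
\end{equation}
Fix the variables of the long edges. Every region contains a unit edge, so the coefficient of $\prod_{e\in E_1}\xi_e$ is
\[
(-1)^{|E_1|}\big(1-\mathbf 1\{\text{there is only one region}\}\big).
\]
There is only one region exactly when each bar $OA$ has at most one long edge with $\xi_e=0$. For one bar, this condition has indicator $\prod_i\xi_i+\sum_i(1-\xi_i)\prod_{i'\neq i}\xi_{i'}$, whose top coefficient is $1-N$. Hence
\begin{equation}\label{eq:top}
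F_E=\pm(N-1)^k\neq0 .
\end{equation}

\medskip\noindent\textbf{Step 4 (The singularity).}
Define functions of $(y,t)$ by $\varphi_e=\ell_e(y)-1$ for $e\in E_1$ and $\varphi_e=\ell_e(y)-t$ for $e\in E_\lambda$. A linear relation among the $\dd\varphi_e$ at $(x,\lambda)$ is a stress whose entries on $E_\lambda$ sum to zero. By \eqref{eq:norm}, these differentials are therefore independent, and $\sum_e\omega_e\,\dd\varphi_e=-\dd t$. Complete the $\varphi_e$ to local coordinates $(\varphi,z)$. At the base point, $\partial t/\partial\varphi_e=-\omega_e\neq0$ for every $e$.

On the manifold $\{\varphi=0\}$, we have $t=\sum_e\omega_e\ell_e(y)+\text{const}$. Its tangent space at the base point is the product of $T$ with the free velocities of the points outside $\Gamma$. So $t$ has a critical point there, with Hessian $Q$. Letting $\Gamma$ move in $\mathcal C$ and the other points move freely gives a manifold of critical points on which $t=\lambda$. By tautness, the Hessian transverse to this manifold is nondegenerate. Let $q$ be its rank.

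Take bump functions $w,\chi\geq0$ with $w(x)>0$ and $\chi(\lambda)>0$. Choose their supports so small that the preceding descriptions hold on the support of $w(y)\chi(t)$. Put
\[
\mu=\int D(y)w(y)\,\dd y\in\mathcal E_n,\qquad\bar\beta(b,t)=\int\beta(y;b,t)w(y)\,\dd y=\mu\big((0,b]\times(t,\infty)\big).
\]
By \eqref{eq:multi},
\[
\int e^{i\tau t}\chi(t)\bar\beta(1,t)\,\dd t=\sum_{E'\subset E}F_{E'}\int_{\{\varphi_e\leq0,\ e\in E'\}}e^{i\tau t}\chi(t)w(y)\,\dd y\,\dd t .
\]
If $E'\neq E$, integration by parts in a variable $\varphi_e$ with $e\notin E'$ shows that the term is $O(\tau^{-\infty})$. For $E'=E$, repeated integration by parts in every $\varphi_e$ gives the asymptotic series of boundary terms
\[
\sum_{j\geq0}(i\tau)^{-|E|-j}\int e^{i\tau t(0,z)}a_j(z)\,\dd z .
\]
The $a_j$ are smooth and compactly supported, and $a_0$ is $\chi w$ times a positive Jacobian, divided by $\prod_e\partial t/\partial\varphi_e$. In particular, $a_0$ does not change sign and is nonzero at the base point. Apply stationary phase transversally to the critical manifold (H\"ormander, 1990, Theorem~7.7.6). Each integral in the series is $O(\tau^{-q/2})$, and the first is asymptotic to a nonzero multiple of $e^{i\tau\lambda}\tau^{-q/2}$. With \eqref{eq:top}, we obtain
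\[
\Big|\int e^{i\tau t}\chi(t)\bar\beta(1,t)\,\dd t\Big|\sim c\,\tau^{-|E|-q/2},\qquad c>0 .
\]
The support of $\chi$ can be shrunk with $w$ fixed, so $\bar\beta(1,\cdot)$ is not smooth in any neighborhood of $\lambda$.

Suppose that $\mu$ were smooth near $(1,\lambda)$. Then $\bar\beta(b,t)-\bar\beta(b,\lambda)-\bar\beta(1,t)$ would be smooth there, since up to a constant it is the signed mass of a rectangle. Evaluate it at $(\theta b,\theta\lambda)$ and average over $b$ against a bump function supported near $1$. The average of $\bar\beta(\theta b,\lambda)$ is smooth in $\theta$, by a change of variables in $b$. So is the average of
\[
\bar\beta(\theta b,\theta\lambda)=\int\beta(y;b,\lambda)\,\theta^{dn}w(\theta y)\,\dd y .
\]
Hence $\theta\mapsto\bar\beta(1,\theta\lambda)$ would be smooth near $1$, a contradiction. Therefore $\lambda\in\Lambda_n$.
\end{proof}

\section{Two Applications}\label{sec:app}

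\subsection{Poisson Samples}
A Poisson sample mixes all sample sizes. Its EPD can be singular everywhere, even when the intensity is real-analytic.

\begin{corollary}[A nowhere smooth density]\label{cor:poisson}
Let $d\geq3$, and let $\rho$ be an infinite Gaussian mixture as in Theorem~\ref{thm:rays}(ii). For almost every draw of the centers and Lebesgue-almost every $\kappa>0$, the EPD of the Poisson process with intensity $\kappa\rho$ is not $C^\infty$ on any nonempty open subset of $\Omega$.
\end{corollary}

\begin{proof}
Almost surely, Theorem~\ref{thm:rays}(ii) holds for all $n$. Fix a disc $U$ from a countable base. By Theorem~\ref{thm:universal}, some $f_{m,\rho}$ has a singular point in $U$. By Lemma~\ref{lem:test}, there are $\eta\in C_c^\infty(U)$ and $A$ such that $I_m(\tau)$ is not $O(\tau^{-A})$, where $I_n(\tau)=I(f_{n,\rho},\eta;\tau)$. The corresponding integral for the Poisson process is $e^{-\kappa}G_\tau(\kappa)$, with
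\[
G_\tau(\kappa)=\sum_n\frac{\kappa^n}{n!}I_n(\tau),\qquad|I_n(\tau)|\leq n^2\|\eta\|_\infty .
\]
If the Poisson EPD is smooth on $U$, then $G_\tau(\kappa)=O(\tau^{-A-1})$. Suppose this bound holds for a set of $\kappa$ of positive measure. It then holds uniformly on some set $S\subset[0,L]$ of measure $|S|>0$.

Let $P_\tau$ be the Taylor polynomial of $G_\tau$ of degree $q=\lceil\varepsilon\log\tau\rceil$. On $[0,L]$ it differs from $G_\tau$ by $O(\tau^{-\infty})$. The inequalities of Markov and Remez (Borwein and Erd\'elyi, 1995, Section~5.1) give, for large $\tau$,
\[
|I_m(\tau)|=|P_\tau^{(m)}(0)|\leq\Big(\frac{2q^2}L\Big)^m\sup_{[0,L]}|P_\tau|\leq\Big(\frac{2q^2}L\Big)^m\Big(\frac{4L}{|S|}\Big)^q\sup_S|P_\tau| .
\]
For small $\varepsilon$, the right side is $O(\tau^{-A})$, a contradiction.
\end{proof}

\subsection{Wavelet Compression}
For a smooth compactly supported function, the exponent of best $M$-term approximation grows without bound with the order of the wavelet. For an EPD it stays bounded, even away from the diagonal. By Theorem~\ref{thm:every}, the next result applies to every admissible $\rho$ and every $n\geq4$.

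\begin{corollary}[A ceiling on sparsity]
Let $\zeta\in C_c^\infty(\Omega)$ equal one near a singular point of $f_{n,\rho}$. There is an integer $s$ such that $\limsup_{M\to\infty}M^se_M(\zeta f_{n,\rho})=\infty$ for every wavelet basis of class $C^s$, including all smoother ones.
\end{corollary}

\begin{proof}
Put $f=\zeta f_{n,\rho}$. We may assume $f\in L^2$, since otherwise the error is infinite. By Lemma~\ref{lem:test}, there are an $\eta$ supported in $\{\zeta=1\}$ and an integer $A\geq1$ such that $|I(f_{n,\rho},\eta;\tau)|\geq\tau^{-A}$ for arbitrarily large $\tau$. For such $\tau$, define
\[
J_g(b)=\int e^{i\tau t/b}\eta(b,t)g(b,t)\,\dd t .
\]
Then $\|J_f\|_\infty\geq c\tau^{-A}$. By Lemma~\ref{lem:finite}, all derivatives of $J_f$ are bounded uniformly in $\tau$. The Landau--Kolmogorov inequality gives $\|J_f'\|_\infty\leq C\|J_f\|_\infty^{1-1/(8A)}$. Hence $|J_f|\geq c\tau^{-A}$ on an interval of length $c\tau^{-1/8}$.

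Let $s=4A+1$, and let $g$ be a best approximation of $f$ with $M=\lfloor\tau^{1/4}\rfloor$ terms. Its coefficients are bounded by $\|f\|_2$. The supports of its terms with $2^j>\tau^{1/2}$ project onto a set of $b$ of measure $O(M\tau^{-1/2})=O(\tau^{-1/4})$. For all other $b$, integrating by parts $s$ times gives
\[
|J_g(b)|\leq CM\tau^{-s}\tau^{(s+1)/2}=o(\tau^{-A}).
\]
Therefore $\|f-g\|_2\geq c\|J_f-J_g\|_1\geq c\tau^{-A-1/8}\geq cM^{-s+1/2}$.
\end{proof}

The same lower bound applies to any thresholding estimator of $\zeta f_{n,\rho}$ that keeps $M$ coefficients in such a basis, however many diagrams are observed.

\section{Discussion}\label{sec:disc}
For smooth sampling, the singularities of the expected Vietoris--Rips diagram come from Euclidean distance geometry. They lie on finitely many rays that are fixed before the sampling density is chosen. In dimension at least three, the slopes of these rays exhaust the algebraic numbers greater than one as the sample size grows.

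The singularities built in Theorem~\ref{thm:universal} need many points and are of high order, so we do not expect them to be visible in a histogram. We have not determined the individual sets $\Lambda_n$, their growth, or the exact H\"older exponent of $f_{n,\rho}$. We prove that all rays are present only for generic mixtures. For one prescribed density, such as a single Gaussian, we guarantee only the rays of Theorem~\ref{thm:every}. The proof of Theorem~\ref{thm:rays} works in every positive homological degree, but the construction in Step~3 uses degree one and a third dimension. Universality in the plane and in higher degrees remains open.

For estimation, the results suggest a change of coordinates. In the variables $(b,t/b)$ the singular lines are parallel to an axis, and Lemma~\ref{lem:finite} shows that the EPD is smooth along them. Anisotropic bases in these variables may therefore avoid the ceiling that applies to isotropic wavelets.

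\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arnold, V.~I., Gusein-Zade, S.~M., \& Varchenko, A.~N. 1988. \emph{Singularities of Differentiable Maps, Volume II}. Birkh\"auser.
\item Atiyah, M.~F. 1970. Resolution of singularities and division of distributions. \emph{Comm. Pure Appl. Math.}, \textbf{23}, 145--150.
\item Baryshnikov, Y., Bubenik, P., \& Kahle, M. 2014. Min-type Morse theory for configuration spaces of hard spheres. \emph{Int. Math. Res. Not.}, 2577--2592.
\item Berg, A.~R., \& Jord\'an, T. 2003. A proof of Connelly's conjecture on 3-connected circuits of the rigidity matroid. \emph{J. Combin. Theory Ser. B}, \textbf{88}, 77--97.
\item Borwein, P., \& Erd\'elyi, T. 1995. \emph{Polynomials and Polynomial Inequalities}. Springer.
\item Chazal, F., \& Divol, V. 2019. The density of expected persistence diagrams and its kernel based estimation. \emph{J. Comput. Geom.}, \textbf{10}(2), 127--153. Statements cited from arXiv:1802.10457.
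\item Chazal, F., de Silva, V., \& Oudot, S. 2014. Persistence stability for geometric complexes. \emph{Geom. Dedicata}, \textbf{173}, 193--214.
\item Connelly, R. 1982. Rigidity and energy. \emph{Invent. Math.}, \textbf{66}, 11--33.
\item G\'omez, M., \& M\'emoli, F. 2024. Curvature sets over persistence diagrams. \emph{Discrete Comput. Geom.}, \textbf{72}. arXiv:2103.04470.
\item H\"aberle, K., Bravi, B., \& Monod, A. 2023. Wavelet-based density estimation for persistent homology. arXiv:2305.08999.
\item Han, Y., Kim, I., \& Kim, J. 2026. A two-sample test on weighted persistence intensity functions in topological data analysis. arXiv:2607.20893.
\item Hironaka, H. 1964. Resolution of singularities of an algebraic variety over a field of characteristic zero. \emph{Ann. of Math.}, \textbf{79}, 109--326.
\item H\"ormander, L. 1990. \emph{The Analysis of Linear Partial Differential Operators I}. 2nd edn. Springer.
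\item Horobe\c{t}, E., \& Weinstein, M. 2019. Offset hypersurfaces and persistent homology of algebraic varieties. \emph{Comput. Aided Geom. Design}, \textbf{74}. arXiv:1803.07281.
\item Jeanquartier, P. 1970. D\'eveloppement asymptotique de la distribution de Dirac attach\'ee \`a une fonction analytique. \emph{C. R. Acad. Sci. Paris}, \textbf{271}, 1159--1161.
\item Kapovich, M., \& Millson, J.~J. 2002. Universality theorems for configuration spaces of planar linkages. \emph{Topology}, \textbf{41}, 1051--1107.
\item Maehara, H. 1991. Distances in a rigid unit-distance graph in the plane. \emph{Discrete Appl. Math.}, \textbf{31}, 193--200.
\item Wu, W., Kim, J., \& Rinaldo, A. 2023. On the estimation of persistence intensity functions and linear representations of persistence diagrams. arXiv:2310.11982.
\end{list}

\end{document}
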